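# A Short Proof of Uniform Signal Recovery in Nonlinear Generative Compressed Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generative compressed sensing (GCS) models a signal in $\mathbb R^n$ as a point in the range of a Lipschitz map on a $k$-dimensional ball. Chen, Scarlett, Ng and Liu proved that one draw of $\tilde O(k/\epsilon^2)$ nonlinear, possibly discontinuous measurements lets the generalized Lasso recover every such signal to accuracy $\epsilon$. Their proof combines a restricted eigenvalue condition with bounds on two product processes. We give a short proof that uses neither. We cover the pairs formed by a signal and an inaccurate estimate with one net. On each cell, we bound the excess loss from below by one i.i.d. sum with positive mean, and Bernstein's inequality finishes the argument. The theorem is obtained in full generality, with a smaller failure probability.

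## 1 Introduction

A guarantee in compressed sensing (CS) is *uniform* if one draw of the measurements serves all signals of interest at once. Uniform guarantees are usually proved by passing from a finite net to nearby signals. Quantization obstructs this step, since an arbitrarily small change in the signal can change an observation by a fixed amount.

In GCS, introduced by Bora et al. [3], the signals of interest form the range of a generative model. We consider the following question.

**Problem:** Let $\mathcal K$ be the image of a $k$-dimensional ball under a Lipschitz map, and let $\boldsymbol x^*\in\mathcal K$ be observed through $y_i=f_i(\boldsymbol a_i^\top\boldsymbol x^*)$, $i=1,\dots,m$. The links $f_i$ may be random and may have jumps. How large must $m$ be for least squares to recover all of $\mathcal K$ to accuracy $\epsilon$ from one draw of $(\boldsymbol a_i,f_i)_{i=1}^m$?

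Chen, Scarlett, Ng and Liu [5, Theorem 1] showed that $\tilde O(k/\epsilon^2)$ measurements suffice. Our purpose is to prove their theorem more simply.

### 1.1 Related Work

**Nonlinear CS:** Plan and Vershynin [9] analyzed the generalized Lasso for a fixed signal. Genzel and Stollenwerk [6] obtained uniform guarantees by showing that the excess loss is positive. They bound its quadratic and multiplier parts separately and replace a discontinuous link by a Lipschitz approximation. The observation that the *absolute value* of the approximation error is again regular is theirs. Recently, Abdalla, Balan and Chen [1] sharpened the rates of [6] for piecewise Lipschitz links, using a covering argument for the multiplier process. Their general theorems concern unit-norm signals and convex or conic constraints, so they do not contain the result considered here.

**Nonlinear GCS:** Liu and Scarlett [7] proved uniform recovery under a local embedding property. Chen, Liu, Ding and Ng [4] treated the dithered uniform quantizer through a quantized product embedding.

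The closest work is [5], which contains the only earlier proof of the full theorem that we know. It bounds the quadratic term by the set-restricted eigenvalue condition (S-REC) of [3] and splits the multiplier term into two product processes. It then estimates the entropy of the normalized differences of $\mathcal K$, proves a concentration inequality for product processes by nets and Bernstein's inequality, and applies it twice on suitable truncation events.

**Minimum contrast estimation:** Our plan goes back to Wald's consistency proof [11]: cover the wrong parameters by small cells, and bound the criterion on each cell by one i.i.d. sum. Quantitative versions based on bracketing were developed by Birgé and Massart [2], among others. Allowing for a margin around each jump is familiar from hyperplane tessellations [8].

### 1.2 Contributions

- We prove the main theorem of [5] as Theorem 1. The argument needs no S-REC, no product process, no normalized difference set and no truncation. The only concentration result used is the scalar Bernstein inequality, applied once.
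- We reduce what is needed of the link to one deterministic inequality, (3.2), under which Theorem 2 gives uniform recovery. For the usual quantizers, this inequality can be checked without constructing a Lipschitz approximation.

Section 3 explains the argument, and Appendices A–C contain the complete proofs.

### 1.3 Notation

We write $\|\cdot\|$ for the Euclidean norm and $\mathbb B$ for the closed ball of radius $r$ about the origin in $\mathbb R^k$. The symbols $\vee$ and $\wedge$ denote maximum and minimum. Unless stated otherwise, $C$ and $c$ are positive absolute constants. For a random variable $X$, we put $\|X\|_{L^2}=(\mathbb EX^2)^{1/2}$ and
$$\|X\|_{\psi_p}=\inf\{t>0:\mathbb E\exp(|X|^p/t^p)\le2\},\qquad p=1,2.$$
Random functions are assumed to be jointly measurable.

## 2 Main Results

### 2.1 Problem Setup

The model and the four assumptions are those of [5].

**Assumption 1.** The map $G:\mathbb B\to\mathbb R^n$ is $L$-Lipschitz and $\mathcal K=G(\mathbb B)$. The pairs $(\boldsymbol a_i,f_i)_{i=1}^m$ are i.i.d. copies of $(\boldsymbol a,f)$, where $\boldsymbol a\sim\mathcal N(0,\boldsymbol I_n)$ and the random function $f:\mathbb R\to\mathbb R$ is independent of $\boldsymbol a$. A signal $\boldsymbol x^*\in\mathcal K$ produces the observations $y_i=f_i(\boldsymbol a_i^\top\boldsymbol x^*)$.

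Let $\boldsymbol A$ have rows $\boldsymbol a_i^\top$, and fix a scale $T\in\mathbb R$. The generalized Lasso is
$$\hat{\boldsymbol x}\in\arg\min_{\boldsymbol x\in T\mathcal K}\|\boldsymbol y-\boldsymbol A\boldsymbol x\|.\tag{2.1}$$
A minimizer exists because $\mathcal K$ is compact.

### 2.2 Assumptions

Let $\mathscr D_f$ be the set of discontinuities of $f$.

**Assumption 2.** There are $B_0,L_0\ge0$ and $\beta_0\in(0,\infty]$ such that every realization of $f$ has the following properties. It is right-continuous, and it is $L_0$-Lipschitz on each open interval that avoids $\mathscr D_f$. Its discontinuities are jumps of size at most $B_0$, and any two are at least $\beta_0$ apart.

For $0<\beta<\beta_0/2$, the *windows* $[p-\beta/2,p+\beta/2]$, $p\in\mathscr D_f$, are disjoint. Let $f_\beta$ be the continuous function that equals $f$ outside the windows, equals $\frac12(f(p^-)+f(p^+))$ at each $p\in\mathscr D_f$, and is affine on each half of each window. Put
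$$\xi(t)=f(t)-Tt,\qquad \xi_\beta(t)=f_\beta(t)-Tt,\qquad \Delta_\beta=f_\beta-f.$$

**Assumption 3.** There are parameters $A_g^{(j)}>0$ and $U_g^{(j)},P_0^{(j)}\ge0$, $j=1,2$, such that for all $0<\beta<\beta_0/2$,
$$\sup_{\boldsymbol x\in\mathcal K}\|\xi_\beta(\boldsymbol a^\top\boldsymbol x)\|_{\psi_2}\le A_g^{(1)},\qquad \sup_{\boldsymbol x\in\mathcal K}\|\Delta_\beta(\boldsymbol a^\top\boldsymbol x)\|_{\psi_2}\le A_g^{(2)},\tag{2.2}$$
and
$$\mathbb P\Big(\sup_{\boldsymbol x\in\mathcal K}|\xi_\beta(\boldsymbol a^\top\boldsymbol x)|>U_g^{(1)}\Big)\le P_0^{(1)},\qquad \mathbb P\Big(\sup_{\boldsymbol x\in\mathcal K}|\Delta_\beta(\boldsymbol a^\top\boldsymbol x)|>U_g^{(2)}\Big)\le P_0^{(2)}.\tag{2.3}$$

Write $A_g=A_g^{(1)}\vee A_g^{(2)}$ and $U_g=U_g^{(1)}\vee U_g^{(2)}$. The two sources of bias are measured by
$$\rho(\boldsymbol x)=\big\|\mathbb E[f(\boldsymbol a^\top\boldsymbol x)\boldsymbol a]-T\boldsymbol x\big\|,\qquad \mu_\beta(\boldsymbol x)=\mathbb P\big(\operatorname{dist}(\boldsymbol a^\top\boldsymbol x,\mathscr D_f)\le\beta/2\big).$$

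**Assumption 4.** For a constant $\kappa$, some $\beta_1\in(0,\beta_0/2)$ and all $\boldsymbol x\in\mathcal K$,
$$\rho(\boldsymbol x)\le\kappa A_g\sqrt{k/m},\qquad (L_0\beta_1+B_0)\sqrt{\mu_{\beta_1}(\boldsymbol x)}\le\kappa A_g\sqrt{k/m}.$$

### 2.3 Main Theorem and its Implications

We use the logarithmic factor of [5, Appendix C.1], with the usual convention that it is at least one:
$$\mathscr L=1\vee\log\widetilde P,\qquad \widetilde P=\frac{Lr\sqrt m}{A_g^{(1)}\wedge A_g^{(2)}}\left[n\Big(L_0+|T|+\frac{B_0}{\beta_1}\Big)+\frac{|T|(\sqrt n\,U_g+A_g)}{\epsilon}\right].$$

**Theorem 1.** *Let Assumptions 1–4 hold and let $\epsilon\in(0,1)$. Suppose that*
$$m\ge C_\kappa\Big(1\vee\frac{A_g^2}{\epsilon^2}\Big)k\mathscr L,\tag{2.4}$$
*where $C_\kappa$ is a large enough constant depending only on $\kappa$. Then, with probability at least $1-e^{-k\mathscr L}$, for all $\boldsymbol x^*\in\mathcal K$ every solution of (2.1) satisfies $\|\hat{\boldsymbol x}-T\boldsymbol x^*\|\le\epsilon$.*

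**Remark 1.** The failure probability in [5] is $m(P_0^{(1)}+P_0^{(2)})+me^{-\Omega(n)}+Ce^{-\Omega(k)}$. The first two terms disappear here, and (2.3) is never used. Since the assumptions are unchanged, Theorem 1 covers the models treated in [5]: 1-bit measurements with or without dithering, Lipschitz single index models, and dithered uniform quantization.

**Remark 2.** Condition (2.4) includes $m\gtrsim k\mathscr L$, which is automatic when $A_g\gtrsim\epsilon$. The statement in [5] displays only $m\gtrsim A_g^2k\mathscr L/\epsilon^2$, but its proof imposes $m\gtrsim k\mathscr L$ in the display that defines $\mathscr L$.

Some such requirement is necessary. Take $f(t)=t$ and $T=1$, and let $\mathcal K$ be the unit ball of a $k$-dimensional subspace. The assumptions hold with $A_g^{(1)}=A_g^{(2)}$ arbitrarily small, so $A_g^2\mathscr L$ can be made arbitrarily small. Yet for $m<k$, two antipodal unit vectors in $\mathcal K$ always give the same observations.

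## 3 Proof Sketch

Suppose that the signal is $\boldsymbol x$ and a candidate estimate is $T\boldsymbol x+\boldsymbol h$. With $u_i=\boldsymbol a_i^\top\boldsymbol h$ and $w_i=f_i(\boldsymbol a_i^\top\boldsymbol x)-T\boldsymbol a_i^\top\boldsymbol x$, its excess loss is
$$\|\boldsymbol y-\boldsymbol A(T\boldsymbol x+\boldsymbol h)\|^2-\|\boldsymbol y-T\boldsymbol A\boldsymbol x\|^2=\sum_{i=1}^m(u_i^2-2w_iu_i).\tag{3.1}$$
For a solution of (2.1), this is at most zero. It therefore suffices to show that (3.1) is positive whenever $\|\boldsymbol h\|>\epsilon$. Only the sign of the sum matters, so we keep its two terms together and bound it from one side.

### 3.1 Isolating the Jumps

We ask that the residual $\xi$ be Lipschitz up to a defect that depends on *only one* of the two points compared:
$$|\xi(t)-\xi(t_0)|\le b(t_0)+\Lambda|t-t_0|\qquad\text{for all }t,t_0\in\mathbb R.\tag{3.2}$$
In the proof, $t_0$ comes from a net point. The effect of all the jumps on a whole cell is then controlled by one random variable per measurement.

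**Lemma 1.** *Under Assumption 2, for $0<\beta<\beta_0/2$, inequality (3.2) holds with $b=2|\Delta_\beta|$ and $\Lambda=|T|+3L_0+2B_0/\beta$. Moreover, $b$ vanishes outside the windows and $b\le2(L_0\beta+B_0)$.*

This lemma is the only place where the shape of $f_\beta$ matters. It rests on the Lipschitz estimates of [5, Lemma 1], which we prove again in Appendix C.

### 3.2 Bounding the Excess Loss

**Theorem 2.** *Let Assumption 1 hold, and let $\epsilon>0$, $\sigma\ge0$ and $\Lambda\ge|T|$. Suppose that every realization of $f$ satisfies (3.2) with a function $b\ge0$ determined by $f$. Suppose also that, for all $\boldsymbol x\in\mathcal K$,*
$$\|\xi(\boldsymbol a^\top\boldsymbol x)\|_{\psi_2}\le\sigma,\qquad\|b(\boldsymbol a^\top\boldsymbol x)\|_{\psi_2}\le\sigma,\qquad\rho(\boldsymbol x)+\|b(\boldsymbol a^\top\boldsymbol x)\|_{L^2}\le\frac\epsilon4.\tag{3.3}$$
*If*
$$m\ge C\Big(1+\frac\sigma\epsilon\Big)^2k\log(e+Q),\qquad Q=\frac{\Lambda Lr\sqrt n\,(\epsilon+\sigma)}{\epsilon^2},\tag{3.4}$$
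*then, with probability at least $1-\exp\big(-cm\epsilon^2/(\epsilon+\sigma)^2\big)$, for all $\boldsymbol x^*\in\mathcal K$ every solution of (2.1) satisfies $\|\hat{\boldsymbol x}-T\boldsymbol x^*\|\le\epsilon$.*

To prove this, we cover the pairs with $\|\boldsymbol h\|>\epsilon$ by $e^{O(k\log(e+Q))}$ cells. Consider a cell whose center has error norm $s>\epsilon$. Throughout that cell, $u_i^2-2w_iu_i\ge Z_i$ for one i.i.d. sequence $(Z_i)$ with
$$\mathbb EZ_i\ge s^2/4,\qquad\|Z_i\|_{\psi_1}\le8s(s+\sigma).$$
Bernstein's inequality depends only on the ratio of these two quantities, and the ratio improves as $s$ grows. This is why the error need not be normalized.

**Remark 3.** For concrete links, (3.2) can be read off directly. Take $f=\operatorname{sign}$, $\mathcal K$ in the unit sphere and $T=\sqrt{2/\pi}$, so that $\rho=0$. If $|t_0|>\beta$, a change of sign forces $|t-t_0|>\beta$. Thus (3.2) holds with $b(t)=2\cdot\mathbf 1\{|t|\le\beta\}$ and $\Lambda=1+2/\beta$. Since $\|b(\boldsymbol a^\top\boldsymbol x)\|_{L^2}\le2\sqrt\beta$, we may take $\beta=\epsilon^2/64$ and $\sigma=O(1)$. For $\epsilon<1$, Theorem 2 then gives uniform 1-bit recovery from $O\big(k\epsilon^{-2}\log(e+Lr\sqrt n/\epsilon^4)\big)$ measurements.

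## 4 Conclusion

Uniform recovery in nonlinear GCS follows from a one-sided bound on the excess loss over the cells of one net. Jumps cost a small loss in the mean of the lower bound, and the Lipschitz constants enter only through the size of the net. The argument relies on the entropy of $\mathcal K$ being logarithmic in the resolution. It does not replace the Gaussian width bounds of [1, 6] for general convex constraints.

## References

[1] P. Abdalla, R. Balan and J. Chen. Uniform recovery of structured signals from nonlinear observations: Improved error rates. arXiv:2604.20075, 2026.

[2] L. Birgé and P. Massart. Rates of convergence for minimum contrast estimators. *Probab. Theory Related Fields* 97:113–150, 1993.

[3] A. Bora, A. Jalal, E. Price and A. G. Dimakis. Compressed sensing using generative models. *ICML*, 2017.

[4] J. Chen, Z. Liu, M. Ding and M. K. Ng. Uniform recovery guarantees for quantized corrupted sensing using structured or generative priors. arXiv:2401.08402, 2024.

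[5] J. Chen, J. Scarlett, M. K. Ng and Z. Liu. A unified framework for uniform signal recovery in nonlinear generative compressed sensing. *NeurIPS*, 2023. arXiv:2310.03758.

[6] M. Genzel and A. Stollenwerk. A unified approach to uniform signal recovery from nonlinear observations. *Found. Comput. Math.* 23, 2023. arXiv:2009.09185.

[7] Z. Liu and J. Scarlett. The generalized Lasso with nonlinear observations and generative priors. *NeurIPS*, 2020.

[8] Y. Plan and R. Vershynin. Dimension reduction by random hyperplane tessellations. *Discrete Comput. Geom.* 51:438–461, 2014.

[9] Y. Plan and R. Vershynin. The generalized Lasso with non-linear observations. *IEEE Trans. Inform. Theory* 62:1528–1537, 2016.

[10] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[11] A. Wald. Note on the consistency of the maximum likelihood estimate. *Ann. Math. Statist.* 20:595–601, 1949.

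## Appendix A: Technical Lemmas

We use only the following textbook facts.

**Lemma 2.**

(a) *For random variables $X,Y$, we have $\mathbb E|X|\le\|X\|_{\psi_1}$ and $\|XY\|_{\psi_1}\le\|X\|_{\psi_2}\|Y\|_{\psi_2}$.*

(b) *If $\boldsymbol a\sim\mathcal N(0,\boldsymbol I_n)$, then $\big\|\|\boldsymbol a\|\big\|_{\psi_2}\le2\sqrt n$, and $\|\boldsymbol a^\top\boldsymbol h\|_{\psi_2}\le2\|\boldsymbol h\|$ for every $\boldsymbol h\in\mathbb R^n$.*

(c) *If $Z_1,\dots,Z_m$ are i.i.d. copies of a variable $Z$ with $\|Z\|_{\psi_1}<\infty$ and $\mathbb EZ>0$, then*
$$\mathbb P\Big(\sum_{i=1}^mZ_i\le0\Big)\le2\exp\Big(-cm\frac{(\mathbb EZ)^2}{\|Z\|_{\psi_1}^2}\Big).$$

Part (a) follows from $e^t\ge1+t$ and [10, Lemma 2.7.7]. Part (b) follows from $\mathbb Ee^{\|\boldsymbol a\|^2/(4n)}=(1-\frac1{2n})^{-n/2}\le\sqrt2$ and its case $n=1$. Part (c) is Bernstein's inequality [10, Theorem 2.8.1] for the variables $Z_i-\mathbb EZ$, whose $\psi_1$-norms are $O(\|Z\|_{\psi_1})$. The quadratic regime of that inequality applies because $\mathbb EZ\le\|Z\|_{\psi_1}$.

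## Appendix B: Proofs of Main Results

### B.1 Proof of Theorem 1

The set $T\mathcal K$ has diameter at most $2|T|Lr$, so we may assume that $2|T|Lr>\epsilon$. We apply Theorem 2 with $\sigma=2A_g$ and with $b,\Lambda$ given by Lemma 1 for $\beta=\beta_1$.

**(1) Checking (3.3).** Since $\xi=\xi_{\beta_1}-\Delta_{\beta_1}$ and $b=2|\Delta_{\beta_1}|$, the two $\psi_2$-bounds follow from (2.2). By Lemma 1, Assumption 4 and (2.4), for large $C_\kappa$,
$$\rho(\boldsymbol x)+\|b(\boldsymbol a^\top\boldsymbol x)\|_{L^2}\le\rho(\boldsymbol x)+2(L_0\beta_1+B_0)\sqrt{\mu_{\beta_1}(\boldsymbol x)}\le3\kappa A_g\sqrt{k/m}\le\frac\epsilon4.$$

**(2) Checking (3.4).** The two terms in the definition of $\widetilde P$ give, respectively,
$$\widetilde P\ge\frac{\Lambda Lr\sqrt{mn}}{3A_g}\qquad\text{and}\qquad\widetilde P\ge\frac{|T|Lr\sqrt m}{\epsilon}>\frac{\sqrt m}2.$$
Also $A_g/\epsilon\le\sqrt m$ by (2.4). Hence
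$$Q=\frac{\Lambda Lr\sqrt n}{A_g}\cdot\frac{A_g}{\epsilon}\Big(1+\frac{2A_g}{\epsilon}\Big)\le\frac{3\widetilde P}{\sqrt m}\cdot3m\le18\widetilde P^{\,2},$$
and so $\log(e+Q)\le C\mathscr L$. Since $(1+\sigma/\epsilon)^2\le9(1\vee A_g^2/\epsilon^2)$, condition (2.4) implies (3.4).

Theorem 2 now gives the conclusion, with failure probability at most $\exp(-cC_\kappa k\mathscr L/9)\le e^{-k\mathscr L}$. ∎

### B.2 Proof of Theorem 2

For $(\boldsymbol z,\boldsymbol z')\in\mathbb B\times\mathbb B$, put
$$\boldsymbol x=G(\boldsymbol z),\qquad\boldsymbol h=TG(\boldsymbol z')-TG(\boldsymbol z),\qquad u=\boldsymbol a^\top\boldsymbol h,\qquad w=\xi(\boldsymbol a^\top\boldsymbol x).$$
Call the pair *bad* if $\|\boldsymbol h\|>\epsilon$. We must show that, with the stated probability, (3.1) is positive for all bad pairs. We may assume that a bad pair exists, so that $\Lambda L>0$. Set
$$\gamma=\frac{\epsilon^2}{40(\epsilon+\sigma)},\qquad\eta=\frac{\gamma}{2\Lambda L\sqrt n},\qquad d=\Lambda L\eta\,\|\boldsymbol a\|.$$
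By Lemma 2(b), $\|d\|_{\psi_2}\le\gamma$.

Give $\mathbb R^{2k}$ the norm $\|\boldsymbol z\|+\|\boldsymbol z'\|$, and let $\mathcal S$ be a maximal $\eta$-separated set of bad pairs. Every bad pair lies within distance $\eta$ of $\mathcal S$. The open balls of radius $\eta/2$ about the points of $\mathcal S$ are disjoint and lie in a ball of radius $2r+\eta/2$. Comparing volumes gives
$$|\mathcal S|\le(1+4r/\eta)^{2k}=(1+320Q)^{2k}.$$

**Step 1. One lower bound for a whole cell.** Fix a point of $\mathcal S$. Denote its associated quantities by $\boldsymbol x_0,\boldsymbol h_0,u_0,w_0$, and put $b_0=b(\boldsymbol a^\top\boldsymbol x_0)$.

Any pair in $\mathbb B\times\mathbb B$ within distance $\eta$ of this point satisfies $\|\boldsymbol x-\boldsymbol x_0\|\le L\eta$ and $\|\boldsymbol h-\boldsymbol h_0\|\le|T|L\eta$. By $|T|\le\Lambda$ and (3.2),
$$|u-u_0|\le d,\qquad|w-w_0|\le b_0+d.$$
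We insert these bounds into the identity
$$u^2-2wu=u_0^2-2w_0u_0+(u-u_0)^2+2(u-u_0)(u_0-w)-2(w-w_0)u_0$$
and discard $(u-u_0)^2$. This gives
$$u^2-2wu\ \ge\ Z:=u_0^2-2w_0u_0-2b_0|u_0|-R,\qquad R:=2d\big(2|u_0|+|w_0|+b_0+d\big).\tag{B.1}$$
The inequality holds for every realization of $(\boldsymbol a,f)$, and $Z$ depends only on $(\boldsymbol a,f)$ and the chosen point of $\mathcal S$.

**Step 2. The mean and the tail of $Z$.** Let $s=\|\boldsymbol h_0\|$. The chosen point is bad, so $s>\epsilon>\gamma$. By Lemma 2(a,b) and (3.3),
$$\mathbb ER\le\|R\|_{\psi_1}\le2\gamma(4s+2\sigma+\gamma)\le10\gamma(s+\sigma)=\frac{\epsilon^2}4\cdot\frac{s+\sigma}{\epsilon+\sigma}\le\frac{s^2}4.$$
Since $\mathbb E\boldsymbol a\boldsymbol a^\top=\boldsymbol I_n$, we have $\mathbb Eu_0^2=s^2$ and
$$\mathbb E[w_0u_0]=\big\langle\mathbb E[f(\boldsymbol a^\top\boldsymbol x_0)\boldsymbol a]-T\boldsymbol x_0,\ \boldsymbol h_0\big\rangle\le\rho(\boldsymbol x_0)s.$$
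By Cauchy–Schwarz, $\mathbb E[b_0|u_0|]\le\|b_0\|_{L^2}\,s$. Using (3.3) once more, we obtain
$$\mathbb EZ\ge s^2-\frac{\epsilon s}2-\frac{s^2}4\ge\frac{s^2}4,\qquad\|Z\|_{\psi_1}\le4s^2+4\sigma s+4\sigma s+\frac{s^2}4\le8s(s+\sigma).$$
Consequently,
$$\frac{\mathbb EZ}{\|Z\|_{\psi_1}}\ge\frac{s}{32(s+\sigma)}\ge\frac{\epsilon}{32(\epsilon+\sigma)}.$$

**Step 3. The union bound.** Let $Z_i$ be the value of $Z$ at $(\boldsymbol a_i,f_i)$. By Lemma 2(c), the probability that $\sum_iZ_i\le0$ for some point of $\mathcal S$ is at most
$$2(1+320Q)^{2k}\exp\Big(-\frac{c_1m\epsilon^2}{(\epsilon+\sigma)^2}\Big)\le\exp\Big(-\frac{c_1m\epsilon^2}{2(\epsilon+\sigma)^2}\Big),$$
where $c_1>0$ is an absolute constant and the inequality uses (3.4).

Outside this event, (B.1) shows that (3.1) is positive for every bad pair. A signal $\boldsymbol x^*=G(\boldsymbol z)$ and a corresponding solution $\hat{\boldsymbol x}=TG(\boldsymbol z')$ of (2.1) make (3.1) nonpositive. Hence $(\boldsymbol z,\boldsymbol z')$ is not bad, that is, $\|\hat{\boldsymbol x}-T\boldsymbol x^*\|\le\epsilon$. ∎

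## Appendix C: Proof of Lemma 1

Across each half-window, $f_\beta$ changes by at most $(B_0+L_0\beta)/2$. It is affine there, continuous everywhere, and equal to $f$ outside the windows. Hence $f_\beta$ is $(L_0+B_0/\beta)$-Lipschitz.

It follows that $\Delta_\beta$ is $(2L_0+B_0/\beta)$-Lipschitz on each open interval avoiding $\mathscr D_f$. At $p\in\mathscr D_f$, its one-sided limits are $\pm\frac12(f(p^+)-f(p^-))$, and its value is the right limit. Thus $|\Delta_\beta|$ is continuous. Since $\mathscr D_f$ is locally finite, $|\Delta_\beta|$ is $(2L_0+B_0/\beta)$-Lipschitz on all of $\mathbb R$. From $\xi=\xi_\beta-\Delta_\beta$ we get
$$\begin{aligned}|\xi(t)-\xi(t_0)|&\le(|T|+L_0+B_0/\beta)|t-t_0|+|\Delta_\beta(t)|+|\Delta_\beta(t_0)|\\&\le(|T|+3L_0+2B_0/\beta)|t-t_0|+2|\Delta_\beta(t_0)|,\end{aligned}$$
which is (3.2).

Finally, $\Delta_\beta$ vanishes outside the windows and at their endpoints. Therefore $|\Delta_\beta|\le(2L_0+B_0/\beta)\beta/2\le L_0\beta+B_0$. ∎
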